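\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Additive Approximation for Dynamic Programs Under Budgeted Interdiction Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under budgeted interdiction uncertainty, an adversary pays to delete items from a solution, and we want as many items as possible to survive. Goerigk and Khosravi proved that it is NP-hard to decide whether even one item can survive, and asked whether additive approximation is possible. We determine the optimal additive error for subset-closed families generated by an arbitrary dynamic program. With a fixed number $m$ of additional knapsack constraints and a fixed number $k$ of local adversarial budgets, error $\lfloor (m+k)/2\rfloor$ can be achieved in polynomial time, and no smaller error can be achieved unless P=NP. The algorithm rests on a general result: if some solution of a dynamic program satisfies a fixed number of linear inequalities, then we can compute two solutions such that each inequality holds for at least one of them. The dynamic program cannot be replaced by an algorithm for linear optimization. For stable sets in bipartite graphs with one knapsack constraint, it is strongly NP-hard to distinguish between zero and $n^{1-\epsilon}$ survivors.
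\end{abstract}

\section{Introduction}

Parts of a plan may fail after the plan has been fixed. Robust optimization prepares for this by evaluating each solution in the worst scenario from a given set. Among the most successful choices for this set is the budgeted uncertainty of Bertsimas and Sim \cite{BS}, for which the robust problem reduces to a linear number of nominal problems. Similar reductions are known for a fixed number of knapsack constraints on the deviations \cite{Poss} and for a fixed number of local budgets \cite{GL}.

Goerigk and Khosravi \cite{GK} introduced a counterpart for cardinality problems. We identify binary vectors with subsets of $[n]=\{1,\ldots,n\}$ and write $g(S)=\sum_{i\in S}g_i$ for a vector $\pmb{g}$. The nominal problem is
\[ \max_{S\in\X}\ |S|. \tag*{(Nom)} \]
Each item has a positive integer weight $w_i$, and an adversary may delete any set of items of total weight at most $B$. We also allow local budgets in the spirit of \cite{GL}. The items are then partitioned into regions $R_1,\ldots,R_k$ with integer budgets $B_1,\ldots,B_k\ge0$, and the set of attacks is
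\[ \cU=\big\{C\subseteq[n] : w(C\cap R_\ell)\le B_\ell\ \ \forall \ell\in[k]\big\}. \]
The model of \cite{GK} is the case $k=1$. The robust problem is
\[ \OPT=\max_{S\in\X} f(S),\qquad\text{where } f(S)=\min_{C\in\cU}|S\setminus C|. \tag*{(RO)} \]
The value $f(S)$ is easy to compute, since the adversary deletes the lightest items of each region first.

The main theorem of \cite{GK} states that deciding whether $\OPT\ge1$ is NP-complete when $k=1$ and $\X$ is given by one knapsack constraint. This excludes every multiplicative guarantee. Additive guarantees, that is, solutions with $f(S)\ge\OPT-r$, are posed there as an open question. Subsequent work has developed row generation methods \cite{Crema} and a compact formulation for a locally budgeted variant \cite{CC}.

We answer the question for feasible sets of the form
\[ \X=\big\{S\in\cF : a_j(S)\le b_j\ \ \forall j\in[m]\big\}, \]
where $\pmb{a}_j$ and $b_j$ are non-negative and integer, and $\cF$ is a non-empty family that is closed under taking subsets. Suppose that $\cF$ is generated by a dynamic program, which is part of the input. This covers selection from groups, laminar matroids, interval scheduling, and stable sets in chordal graphs and in graphs of bounded treewidth. Our main result is that, for all fixed $m\ge0$ and $k\ge1$, the smallest additive error achievable in polynomial time is exactly
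\[ r=\left\lfloor \frac{m+k}{2}\right\rfloor, \]
unless P=NP. The theorem of \cite{GK} is the lower bound for $m=k=1$.

As an illustration, consider four jobs of which the first and the last overlap in time, with sizes $\pmb{a}_1=(1,2,2,3)$ and capacity $b_1=7$. Let $\pmb{w}=(2,5,6,9)$ and $B=9$. Both $\{1,2,3\}$ and $\{2,3,4\}$ solve (Nom), but they leave one and two survivors, respectively. The second value can be certified by a linear inequality. If we truncate all weights at $6$, then $\{2,3,4\}$ has weight $17$. At least $8$ units remain after any attack, which is more than one job can carry.

Truncations of this kind turn (RO) into systems of $d=m+k$ linear inequalities over $\cF$, and each slightly violated inequality will cost us one survivor. We thus need to satisfy many inequalities exactly. For the multidimensional knapsack problem, the classical tool is to round a basic solution of the linear relaxation, which loses up to one item per constraint \cite{FC}. For dynamic programs, rounding the coefficients \cite{IK,PY} satisfies all inequalities approximately, and one of them can be kept exact \cite{HBRTV}; see also the recent vector knapsack scheme \cite{BKW}. In our setting, this would give error $m+k-1$. The work closest to our approach is by Bazgan et al.\ \cite{BHRTV}. Using dominating sets in majority tournaments \cite{ABKKW}, they prove that there are approximate Pareto sets of polynomial size that match every solution exactly in $\lceil d/2\rceil$ of $d$ objectives. Their theorem is an existence result, and they show that the usual gap oracle does not suffice to compute such sets. We show that, for any dynamic program and any attainable target vector, a solution of this quality can be found in polynomial time. This also applies to problems without uncertainty, such as paths with several length bounds.

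Section~\ref{sec:complexity} contains the lower bounds, including an additive gap of $n^{1-\epsilon}$ for a family $\cF$ over which linear optimization is easy. In Section~\ref{sec:models}, we express the number of survivors by linear inequalities. The algorithm is developed in Section~\ref{sec:algorithm}, and Section~\ref{sec:conclusions} closes with open problems. Dynamic programs for the families named above are listed in Appendix~\ref{app:dp}.

\section{Complexity Analysis}\label{sec:complexity}

We first specify how $\cF$ is given, using the hypergraph view of dynamic programming from \cite{MRC}. A \emph{dynamic program} consists of a linearly ordered set of \emph{states}, a distinguished \emph{root} state $\rho$, and a set of \emph{rules}. A rule has a state $v$ as its \emph{head}, at most two states preceding $v$ as its \emph{body}, and a subset of $[n]$ as its \emph{label}. The size $N$ of the program is the number of states plus the number of rules.

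A \emph{derivation} of $v$ consists of a rule with head $v$ and a derivation of each state in the body of this rule. It is thus a rooted tree. We require that no derivation contains a state twice, or an item in two labels. Derivations of $\rho$ are called \emph{complete}. The union of the labels of a complete derivation is a solution, and the program \emph{generates} the family of all these solutions.

Our first result widens the gap in the theorem of \cite{GK} as the number of constraints grows. We combine their reduction with the standard encoding of an equation by two knapsack constraints (see, e.g., \cite{KS}). All instances in this section respect the convention of \cite{GK} that no weight exceeds the budget of its region.

\begin{theorem}\label{th:gap}
Let $m\ge1$ be fixed and $k=1$. It is NP-hard to distinguish between $\OPT=0$ and $\OPT\ge\lceil m/2\rceil$, even if $\cF$ contains all subsets of $[n]$ and an optimal solution to (Nom) is given.
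\end{theorem}
\begin{proof}
As constraints may be repeated, we can assume that $m=2r-1$. We reduce from the following NP-complete form of the partition problem \cite[SP12]{GJ}: Given positive integers $v_1,\ldots,v_{2s}$ with sum $2V$, where $s\ge2$, are there exactly $s$ of them with sum $V$? Set $H=2V+1$ and $G=sH+V$.

We create $r$ blocks, each with one item for every $i\in[2s]$. The set $T$ chosen from a block must satisfy
\[ \sum_{i\in T}(H+v_i)\le G, \qquad\text{and in the first $r-1$ blocks also}\qquad \sum_{i\in T}(H-v_i)\le sH-V. \]
These are $m$ constraints. Item $i$ receives the preliminary weight $2H$ in the first $r-1$ blocks, and $H+v_i<2H$ in the last block. For a Yes-instance, choosing a solution of the partition problem in each block gives preliminary weight $W=2Hs(r-1)+G$.

Now consider a No-instance. In each of the first $r-1$ blocks, adding the two constraints gives $|T|\le s$, and $|T|=s$ would force $v(T)=V$. Hence $|T|\le s-1$. In the last block, weight $G$ would mean $(|T|-s)H=V-v(T)$. Since $|V-v(T)|<H$, this again gives $|T|=s$ and $v(T)=V$. So every feasible set has preliminary weight at most $\bar B=W-2H(r-1)-1$.

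To make (Nom) easy, we add $M=m(s+1)$ dummy items, each using a fraction $1/M$ of every capacity, and scale the constraints by $M$. Every original item uses a fraction of at least $H/G\ge m/M$ of some capacity. The fractions used by any item therefore sum to at least $m/M$, and no feasible set has more than $M$ items. Thus the set of all dummy items solves (Nom).

Give weight one to the dummy items, multiply the preliminary weights by $M+1$, and set $B=(M+1)\bar B+M$. For a No-instance, every feasible set can be deleted completely. For a Yes-instance, the set above keeps weight at least
\[ (M+1)W-B=2H(M+1)(r-1)+1 \]
after any attack. No item weighs more than $2H(M+1)$, so at least $r$ items survive.
\end{proof}

Local budgets contribute to the gap in the same way as knapsack constraints.

\begin{corollary}\label{cor:lower}
Let $m\ge0$ and $k\ge1$ be fixed with $r=\lfloor(m+k)/2\rfloor\ge1$, and let $\cF$ be given by a dynamic program. Unless P=NP, no polynomial-time algorithm for (RO) has additive error less than $r$.
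\end{corollary}
\begin{proof}
For a partition instance as above and odd $m'$, let $I_{m'}$ be the instance with $m'$ constraints from Theorem~\ref{th:gap}. We define a further instance $J$ with two regions and no knapsack constraint. Each region has budget $G-1$ and contains a copy of every $i\in[2s]$, with weight $H+v_i$. We may choose at most one copy of each $i$ and at most $s$ items per region. This family is generated by a dynamic program that scans $[2s]$ with two counters.

Any $s-1$ items of a region weigh at most $(s-1)H+2V\le G-1$, so each region has at most one survivor. It has one if and only if its chosen items weigh at least $G$. All chosen items together weigh at most $2G$. Hence the optimal value of $J$ is two for a Yes-instance, and at most one otherwise.

We now take the disjoint union of the following instances, with separate items, constraints and regions:
\begin{itemize}
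\item $\lfloor k/2\rfloor$ copies of $J$, if $m=0$;
\item $I_m$ and $\lfloor (k-1)/2\rfloor$ copies of $J$, if $m$ is odd;
\item $I_{m-1}$, if $m\ge2$ is even and $k=1$;
\item $I_{m-1}$, $I_1$ and $\lfloor (k-2)/2\rfloor$ copies of $J$, if $m\ge2$ is even and $k\ge2$.
\end{itemize}
Unused constraints and regions are left empty. Optimal values add up, and in each case the gaps sum to $r$. If $c$ copies of $J$ are used, then $\OPT\ge c+r$ for a Yes-instance and $\OPT\le c$ for a No-instance. An error below $r$ would distinguish these cases.
\end{proof}

One might hope that a bounded error is achievable whenever linear functions can be optimized over $\cF$ in polynomial time. Stable sets in bipartite graphs show that this is false. Their hardness under a budget constraint has been studied for linear objectives in \cite{DS}, and we use the same connection to balanced bicliques.

\begin{theorem}\label{th:strong}
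Let $\epsilon\in(0,1)$, $m=k=1$, and let $\cF$ be the family of stable sets of a bipartite graph. It is strongly NP-hard to distinguish between $\OPT=0$ and $\OPT\ge n^{1-\epsilon}$, even if an optimal solution to (Nom) is given.
\end{theorem}
\begin{proof}
Given a bipartite graph with $\nu$ vertices on each side and $s\in[\nu]$, it is NP-complete to decide whether some stable set has $s$ vertices on each side. This is the balanced complete bipartite subgraph problem \cite[GT24]{GJ} in the bipartite complement. Add $s$ right vertices that are adjacent to all left vertices, which does not change the answer. Then replace each vertex by $M=(6\nu^2)^{\lceil1/\epsilon\rceil}$ copies, where two copies are adjacent if their originals are. The number of items satisfies $M\le n\le3\nu M$.

The knapsack constraint permits at most $sM$ left items. A feasible set containing a left item thus has at most $sM+\nu M$ items, so the whole right side solves (Nom). Left items have weight $2\nu$, right items have weight one, and $B=2\nu sM+(s-1)M$. All numbers are polynomially bounded.

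In a No-instance, a feasible set uses copies of at most $s-1$ left vertices or of at most $s-1$ right vertices. Its weight is at most $2\nu(s-1)M+2\nu M\le B$ in the first case, and at most $B$ in the second. Hence $\OPT=0$. In a Yes-instance, some feasible set has weight $B+M$, and therefore $\OPT\ge M/(2\nu)\ge n/(6\nu^2)\ge n^{1-\epsilon}$.
\end{proof}

\section{Model Formulations}\label{sec:models}

\subsection{Truncated Weights}

We have $f(S)=\sum_{\ell\in[k]}f_\ell(S)$, where $f_\ell(S)=f(S\cap R_\ell)$ counts the survivors in region $\ell$. The next lemma adapts the threshold enumeration of \cite{BS,Poss} to this function.

\begin{lemma}\label{lem:linear}
Let $p\ge1$ be an integer. Then $f_\ell(S)\ge p$ if and only if there is some $t\in\{w_i:i\in R_\ell\}$ with
\begin{equation}\label{eq:linear}
\sum_{i\in S\cap R_\ell}\min\{w_i,t\}\ \ge\ B_\ell+(p-1)t+1.
\end{equation}
\end{lemma}
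\begin{proof}
If \eqref{eq:linear} holds, then every attack leaves truncated weight greater than $(p-1)t$, and thus at least $p$ items. Conversely, let $f_\ell(S)\ge p$, and let $t$ be the $p$-th largest weight in $S\cap R_\ell$. The $p-1$ heaviest items contribute $(p-1)t$ to the sum. The remaining items contribute their full weight, which is at least $B_\ell+1$ because they cannot all be deleted.
\end{proof}

For $k=1$ and any $\X$, we can therefore solve (RO) by maximizing the at most $n$ left-hand sides of \eqref{eq:linear} over $\X$ and keeping the best result. The hardness in \cite{GK} arises because these linear problems can be harder than (Nom).

\subsection{Constraints with Small Coefficients}

A constraint with small coefficients can be absorbed into a dynamic program by the usual enlargement of its state space.

\begin{lemma}\label{lem:side}
Let $\cF$ be generated by a dynamic program of size $N$, let $\pmb{g}\in\mathbb{Z}^n$ with $|g_i|\le\Gamma$ for a positive integer $\Gamma$, and let $\beta\in\mathbb{Q}$. A dynamic program generating $\{S\in\cF:g(S)\le\beta\}$ can be constructed in time polynomial in the input size and $\Gamma$.
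\end{lemma}
\begin{proof}
Use the states $(v,\gamma)$ for integers $|\gamma|\le n\Gamma$. A rule with head $v$, body $v',v''$ and label $I$ is replaced by all rules with head $(v,g(I)+\gamma'+\gamma'')$, body $(v',\gamma'),(v'',\gamma'')$ and label $I$. Shorter bodies are treated in the same way. The derivations of $(v,\gamma)$ then correspond to the derivations of $v$ whose items have total value $\gamma$. Finally, add a new root, with a rule with empty label and body $(\rho,\gamma)$ for each $\gamma\le\beta$.
\end{proof}

\section{Approximation Algorithm}\label{sec:algorithm}

The core of the algorithm concerns inequalities with arbitrary coefficients. Let each rule $\pi$ of a dynamic program have a value $\pmb{q}(\pi)\in\mathbb{Z}^d$, encoded in binary. The value $\pmb{q}(D)$ of a derivation $D$ is the sum over its rules. We refer to the $d$ coordinates as rows.

\begin{theorem}\label{th:two}
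Let $d$ be fixed. Given a dynamic program, values $\pmb{q}$, and $\pmb{\beta}\in\mathbb{Z}^d$ such that some complete derivation $D^*$ satisfies $\pmb{q}(D^*)\le\pmb{\beta}$, we can compute in polynomial time two complete derivations $Z,Z'$ with
\begin{equation}\label{eq:two}
\min\{q_j(Z),q_j(Z')\}\le\beta_j\qquad\forall j\in[d].
\end{equation}
\end{theorem}

The idea is to find two nearly feasible derivations that meet in several states and differ substantially in between. Exchanging parts between them preserves the sum of their values, and pushes one of the two below the bound in each row. To find such a pair, we maintain a dictionary of values seen in earlier derivations. The more accurately the dictionary describes the parts of $D^*$, the more accurately we can imitate $D^*$. At the scale where the description fails, $D^*$ differs from the derivations already stored, and this provides the differences we need.

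Throughout, we use the constants $K=d^2+1$ and $h=dK+1$. We also use the set of scales $\Delta=\{1,2,4,\ldots,2^L\}$, where $L\ge0$ is minimal with $2^L\ge\sum_\pi\|\pmb{q}(\pi)\|_\infty$. For $\pmb{\delta}\in\Delta^d$, we define the tolerances $\tau_j=\delta_j/(6h)$.

\subsection{Exchanging Pieces}

We identify the nodes of a derivation $D$ with their states and denote their set by $V(D)$. The subderivation rooted at $v$ is $D_v$. Every state counts as its own ancestor.

Let $U\subseteq V(D)$. The \emph{shape} of $D$ on $U$ is the ancestor relation of $D$ restricted to $U$. For $u\in U$, the \emph{piece} $D[U,u]$ consists of the states whose nearest ancestor in $U$ is $u$, together with their rules. The \emph{$U$-children} of $u$ are the states of $U$ whose nearest proper ancestor in $U$ is $u$. They are determined by the shape, and
\begin{equation}\label{eq:piece}
\pmb{q}(D[U,u])=\pmb{q}(D_u)-\sum_{u'\text{ is a $U$-child of }u}\pmb{q}(D_{u'}).
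\end{equation}

\begin{lemma}\label{lem:mix}
Let $Y,Y'$ be complete derivations that both contain a set $U$ with $\rho\in U$ and have the same shape on $U$. For every $W\subseteq U$, we can construct in polynomial time a complete derivation $Z_W$ with
\[ \pmb{q}(Z_W)=\sum_{u\in W}\pmb{q}(Y'[U,u])+\sum_{u\in U\setminus W}\pmb{q}(Y[U,u]). \]
\end{lemma}
\begin{proof}
Each of $Y[U,u]$ and $Y'[U,u]$ becomes a derivation of $u$ when we attach arbitrary derivations of the $U$-children of $u$. We do so from the bottom up, using the piece of $Y'$ exactly if $u\in W$.
\end{proof}

\subsection{Dictionaries}

A \emph{dictionary} is a finite set $\Lambda$ of integers in $[-2^L,2^L]$ that contains $0$ and all numbers $q_j(\pi)$. Let $\Lambda^+$ be the set of sums of $3K$ elements of $\Lambda$, with repetitions allowed. We write $\dist(x,A)=\min_{y\in A}|x-y|$. For $\gamma>0$, a derivation $D$ is \emph{$\gamma$-close in row $j$} if
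\[ \dist\big(q_j(D_v),\Lambda^+\big)\le 2K\gamma\qquad\forall v\in V(D). \]
A derivation uses each rule at most once, so it is always $2^L$-close. If it fails to be close, then a constant number of its states witness this.

\begin{lemma}\label{lem:far}
If $D$ is not $\gamma$-close in row $j$, then there is a set $U\subseteq V(D)$ with $|U|=K$ such that $\dist(q_j(D[U,u]),\Lambda)>\gamma$ for all $u\in U$.
\end{lemma}
\begin{proof}
Process the states of $D$, children before parents. At a state $v$ with rule $\pi$, set
\[ o(v)=q_j(\pi)+\sum_{v'\text{ is an unmarked child of }v}o(v'), \]
and mark $v$ if $\dist(o(v),\Lambda)>\gamma$. Since $v$ has at most two children, every $o(v)$ is within $2\gamma$ of a sum of three elements of $\Lambda$. Moreover, $q_j(D_v)$ is the sum of $o(v)$ and the numbers $o(u)$ for all marked proper descendants $u$ of $v$. If fewer than $K$ states were marked, this sum would have at most $K$ terms, and $D$ would be $\gamma$-close.

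We can thus let $U$ consist of the first $K$ marked states. All marked descendants of a state $u\in U$ belong to $U$ as well. Hence $q_j(D[U,u])=o(u)$, which proves the claim.
\end{proof}

Close derivations can be imitated by trimming the state space as in \cite{IK}. The dictionary keeps the tables small even when $\delta_j$ is exponentially smaller than the values of the rules.

\begin{lemma}\label{lem:list}
Let $\pmb{\delta}\in\Delta^d$, and let $U$ be a set of at most $h$ states with $\rho\in U$. In time polynomial in the input size and $|\Lambda|$, we can compute a list $\cY(\Lambda,\pmb{\delta},U)$ of complete derivations with the following property. If a complete derivation $D$ contains $U$ and is $\delta_j$-close in each row $j$, then some $Y$ in the list contains $U$, has the same shape on $U$ as $D$, and satisfies
\[ |q_j(Y_u)-q_j(D_u)|\le\tau_j\qquad\forall u\in U,\ j\in[d]. \]
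\end{lemma}
\begin{proof}
Let $\eta_j=\tau_j/N$. Call a derivation $Y$ of a state $v$ \emph{admissible} if $\dist(q_j(Y_u),\Lambda^+)\le(2K+1)\delta_j$ for all $u\in V(Y)$ and $j\in[d]$. Its \emph{signature} consists of the set $U\cap V(Y)$, the shape of $Y$ on this set, and the integers
\[ \lfloor q_j(Y_u)/\eta_j\rfloor\qquad\text{for } u\in (U\cap V(Y))\cup\{v\},\ j\in[d]. \]
Since $\delta_j/\eta_j=6hN$, each of these at most $d(h+1)$ integers takes $O(N|\Lambda|^{3K})$ values on admissible derivations. The number of signatures of admissible derivations is therefore polynomial.

We process the states in their order. For a state $v$, we combine every rule with head $v$ with all stored derivations of the states in its body. Among the admissible results, we store one for each signature. This takes polynomial time. The list consists of the derivations stored for $\rho$.

Let $D$ be as in the statement. We show by induction that for each $v\in V(D)$, some stored derivation $Y$ of $v$ contains the same states of $U$ as $D_v$, has the same shape on them, and satisfies
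\[ |q_j(Y_u)-q_j(D_u)|\le|V(D_v)|\,\eta_j\qquad\forall u\in(U\cap V(D_v))\cup\{v\},\ j\in[d]. \]
Combine the rule of $D$ at $v$ with the derivations that the induction hypothesis provides for the children of $v$, if there are any. The result has the required states of $U$ and the required shape. Its errors, including the one at $v$, are at most $(|V(D_v)|-1)\eta_j\le\delta_j$. Its proper subderivations are admissible and $D$ is $\delta_j$-close, so the result is admissible. The stored derivation with the same signature increases each error by less than $\eta_j$, which completes the induction. For $v=\rho$, the errors are at most $N\eta_j=\tau_j$.
\end{proof}

\subsection{Finding Two Solutions}

A \emph{key} is a triple $\kappa=(\pmb{\delta},U,\preceq)$, where $\pmb{\delta}\in\Delta^d$, $U$ is a set of at most $h$ states with $\rho\in U$, and $\preceq$ is a relation on $U$. A complete derivation $Y$ \emph{fits} $\kappa$ if it contains $U$, has shape $\preceq$ on $U$, and satisfies $q_j(Y)\le\beta_j+\tau_j$ for all $j\in[d]$. This condition does not depend on the dictionary, which is why one derivation per key will suffice. The algorithm is as follows.

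\begin{enumerate}
\item Let $\Lambda$ consist of $0$ and all numbers $q_j(\pi)$. Declare all keys open.
\item As long as some open key $\kappa=(\pmb{\delta},U,\preceq)$ is fitted by some $Y\in\cY(\Lambda,\pmb{\delta},U)$, do the following. Close $\kappa$, store $Y^\kappa=Y$, add the numbers $q_j(Y[U',u])$ for all $j\in[d]$ and $u\in U'\subseteq U$ to $\Lambda$, and recompute the lists.
\item For every closed key $\kappa=(\pmb{\delta},U,\preceq)$, every $Y'\in\cY(\Lambda,\pmb{\delta},U)$ that fits $\kappa$, and every $W\subseteq U$, apply Lemma~\ref{lem:mix} to $Y^\kappa$ and $Y'$. Return $Z_W$ and $Z_{U\setminus W}$ if they satisfy \eqref{eq:two}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:two}]
There are at most $(L+1)^dN^h2^{h^2}$ keys. Each iteration of Step~2 closes one of them and adds at most $dh2^h$ numbers to $\Lambda$. The number of iterations and $|\Lambda|$ are thus polynomial. By Lemma~\ref{lem:list}, the algorithm runs in polynomial time, whether or not $D^*$ exists. It remains to show that Step~3 succeeds. From now on, $\Lambda$ is the final dictionary.

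We first choose a key. For each row $j$, let $\delta_j\in\Delta$ be minimal such that $D^*$ is $\delta_j$-close in row $j$. If $\delta_j=1$, set $U_j=\emptyset$. Otherwise, Lemma~\ref{lem:far} gives a set $U_j$ of $K$ states with
\begin{equation}\label{eq:far}
\dist\big(q_j(D^*[U_j,u]),\Lambda\big)>\delta_j/2=3h\tau_j\qquad\forall u\in U_j.
\end{equation}
Let $U=\{\rho\}\cup U_1\cup\dots\cup U_d$, let $\preceq$ be the shape of $D^*$ on $U$, and let $\kappa=(\pmb{\delta},U,\preceq)$. Let $Y'\in\cY(\Lambda,\pmb{\delta},U)$ be the derivation that Lemma~\ref{lem:list} provides for $D^*$. As $\rho\in U$, we have $q_j(Y')\le\beta_j+\tau_j$ for all $j$, so $Y'$ fits $\kappa$. Since Step~2 has ended, $\kappa$ is closed. Write $Y=Y^\kappa$, and define
\[ z_{ju}=q_j(Y'[U,u])-q_j(Y[U,u])\qquad\text{for } j\in[d],\ u\in U. \]

Consider a row $j$ with $\delta_j>1$. We claim that $|z_{ju}|>2\tau_j$ for at least $K$ states $u\in U$. Let $u\in U_j$. Applied to $U_j$, the right-hand side of \eqref{eq:piece} has at most $K$ terms. Hence $q_j(Y'[U_j,u])$ is within $K\tau_j\le h\tau_j$ of $q_j(D^*[U_j,u])$. On the other hand, $q_j(Y[U_j,u])$ was added to $\Lambda$ when $\kappa$ was closed. With \eqref{eq:far}, we obtain
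\[ \big|q_j(Y'[U_j,u])-q_j(Y[U_j,u])\big|>2h\tau_j. \]
Let $P_u$ be the set of states in $U$ whose nearest ancestor in $U_j$ is $u$. This set is the same for $Y$ and $Y'$, and the difference above equals $\sum_{u'\in P_u}z_{ju'}$. Since $|P_u|\le h$, some $u'\in P_u$ has $|z_{ju'}|>2\tau_j$. The $K$ sets $P_u$ are disjoint, and the claim follows.

Next, choose independent uniform signs $\xi_u\in\{-1,1\}$ for $u\in U$. We use Erd\H{o}s' argument for the Littlewood--Offord problem \cite{Erdos}. For a row with $\delta_j>1$, fix all signs except those of $K$ states from the claim. Turning one of these $K$ terms $\xi_uz_{ju}$ from negative to positive increases the sum by more than $4\tau_j$. The sets of positive terms for which the sum lies in $[-2\tau_j,2\tau_j]$ thus form an antichain. By Sperner's theorem,
\[ \Pr\Big[\,\Big|\sum_{u\in U}\xi_uz_{ju}\Big|\le2\tau_j\Big]\le 2^{-K}\binom{K}{\lfloor K/2\rfloor}\le\frac1{\sqrt K}<\frac1d. \]
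By the union bound, there are signs with $|\sum_u\xi_uz_{ju}|>2\tau_j$ for all rows with $\delta_j>1$ simultaneously.

For these signs, let $W=\{u\in U:\xi_u=1\}$, $Z=Z_W$ and $Z'=Z_{U\setminus W}$. Then
\[ q_j(Z)+q_j(Z')=q_j(Y)+q_j(Y')\le2\beta_j+2\tau_j \quad\text{and}\quad q_j(Z)-q_j(Z')=\sum_{u\in U}\xi_uz_{ju}, \]
and therefore
\[ \min\{q_j(Z),q_j(Z')\}\le\beta_j+\tau_j-\frac12\Big|\sum_{u\in U}\xi_uz_{ju}\Big|. \]
If $\delta_j>1$, the right-hand side is less than $\beta_j$. If $\delta_j=1$, it is less than $\beta_j+1$, and the left-hand side is an integer. So \eqref{eq:two} holds for a pair examined in Step~3.
\end{proof}

We can ensure in addition that all violations are small.

\begin{corollary}\label{cor:half}
Let $d$ be fixed and $\epsilon\in(0,1]$ be rational. Let $\cF$ be any family given by a dynamic program, let $\pmb{g}_1,\ldots,\pmb{g}_d\in\mathbb{Z}^n$ and $\pmb{\beta}\in\mathbb{Z}^d$, and let $\mu_j\ge\|\pmb{g}_j\|_\infty$ be positive integers. Suppose that some set in $\cF$ satisfies all inequalities $g_j(S)\le\beta_j$. In time polynomial in the input size and $1/\epsilon$, we can compute $S\in\cF$ that violates at most $\lfloor d/2\rfloor$ of them and has $g_j(S)\le\beta_j+\epsilon\mu_j$ for all $j\in[d]$.
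\end{corollary}
\begin{proof}
Let $\theta_j=\epsilon\mu_j/n$. Applying Lemma~\ref{lem:side} $d$ times, we restrict $\cF$ to the sets with $\sum_{i\in S}\lfloor g_{ji}/\theta_j\rfloor\le\beta_j/\theta_j$ for all $j$. Every set satisfying the original inequalities remains, and every remaining set has $g_j(S)\le\beta_j+n\theta_j$. Now apply Theorem~\ref{th:two}, where a rule with label $I$ has value $g_j(I)$ in row $j$. No inequality is violated by both resulting sets, so one of them violates at most $\lfloor d/2\rfloor$.
\end{proof}

Here $\cF$ need not be closed under taking subsets. For example, consider a digraph with $d$ non-negative integer length functions, in which some path between two given vertices respects $d$ positive integer length bounds. Delete all arcs that exceed a bound on their own, apply Corollary~\ref{cor:half} to the layered graph of walks with fewer arcs than there are vertices, and remove cycles from the result. This gives a path that respects $\lceil d/2\rceil$ bounds exactly and the others up to a factor $1+\epsilon$.

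\subsection{The Robust Problem}

We now prove our main result, which matches Corollary~\ref{cor:lower} for all $m$ and $k$.

\begin{theorem}\label{th:main}
Let $m\ge0$ and $k\ge1$ be fixed, and let $\cF$ be closed under taking subsets and given by a dynamic program. We can compute in polynomial time a set $S\in\X$ with
\[ f(S)\ \ge\ \OPT-\left\lfloor\frac{m+k}{2}\right\rfloor. \]
\end{theorem}
\begin{proof}
The empty set is feasible, so we may assume that $\OPT\ge1$. Let $S^*$ be optimal. For each $j\in[m]$, we guess an item $e_j\in S^*$ with the largest coefficient $\alpha_j=a_{je_j}$ among the items of $S^*$. For each $\ell\in[k]$, we guess $p_\ell=f_\ell(S^*)$ and, if $p_\ell\ge1$, a threshold $t_\ell$ for which $S^*$ satisfies \eqref{eq:linear}. There are at most $(n+1)^{m+2k}$ guesses. We try all of them and return the best feasible set found, so it suffices to analyze the correct guess.

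Let $E=\{e_1,\ldots,e_m\}$, and let $O$ be the set of items $i$ with $a_{ji}>\alpha_j$ for some $j$. Using Lemma~\ref{lem:side} with the constraint $|S\cap O|-|S\cap E|\le-|E|$, we restrict $\cF$ to the sets that contain $E$ and avoid $O$. These include $S^*$. We may now replace the coefficients of all items in $O$ by zero.

We apply Corollary~\ref{cor:half} with $\epsilon=1$ to $m+k$ inequalities, all of which hold for $S^*$. The first $m$ are the knapsack constraints, with $\mu_j=\max\{1,\alpha_j\}$. For each region $\ell$, we take \eqref{eq:linear} for $p_\ell$ and $t_\ell$, multiplied by $-1$, with coefficient bound $t_\ell$. If $p_\ell=0$, we take $0\le0$ instead. We obtain a set $S'$ that violates $m'$ knapsack constraints and $k'$ region inequalities, where $m'+k'\le\lfloor(m+k)/2\rfloor$.

If the inequality of region $\ell$ holds, then $f_\ell(S')\ge p_\ell$ by Lemma~\ref{lem:linear}. Otherwise it is violated by at most $t_\ell$, and $f_\ell(S')\ge p_\ell-1$. This follows from the same lemma if $p_\ell\ge2$ and is trivial if $p_\ell=1$. Hence $f(S')\ge\OPT-k'$.

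If knapsack constraint $j$ is violated, then $\alpha_j\ge1$, and the excess is at most $\alpha_j$. Removing $e_j\in S'$ repairs it and harms no other knapsack constraint. After at most $m'$ removals, we have a set $S\in\X$. Each removal lowers $f$ by at most one, so $f(S)\ge\OPT-k'-m'$.
\end{proof}

\subsection{Comparison of Guarantees}

Table~\ref{tab:results} collects the bounds on the additive error. In the third line, a single constraint with coefficients in $\{0,1\}$ is responsible for the gap: without it, the problem is solved exactly by Lemma~\ref{lem:linear}.

\begin{table}[htb]
\centering
\begin{tabular}{l|c|c|c}
Family $\cF$ & Parameters & Achievable & NP-hard to beat\\ \hline
all subsets \cite{GK} & $m=k=1$ & left open & $1$\\
any dynamic program & $m,k$ fixed & $\lfloor(m+k)/2\rfloor$ & $\lfloor(m+k)/2\rfloor$\\
bipartite stable sets & $m=k=1$ & $n$ (trivial) & $n^{1-\epsilon}$
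\end{tabular}
\caption{Additive errors for (RO).}\label{tab:results}
\end{table}

\section{Conclusions}\label{sec:conclusions}

Budgeted interdiction uncertainty rules out multiplicative guarantees, but on a large class of feasible sets it leaves only a constant number of survivors in doubt. For subset-closed families generated by a dynamic program, the optimal additive error is half the total number of knapsack constraints and adversarial budgets, rounded down. It does not depend on the size or the structure of the program. Polynomial-time linear optimization over the family does not suffice for any comparable guarantee.

The degree of our running time bound is large and grows with $m+k$, so the algorithm is not meant for practical use. We do not know the optimal error when $m$ and $k$ are part of the input. It also remains open whether Theorem~\ref{th:main} extends to general matroids or to matchings in general graphs, where solutions cannot be recombined at common states.

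\appendix

\section{Dynamic Programming Models}\label{app:dp}

In the following programs, labels are empty unless stated otherwise.

\subsection*{Selection and Interval Scheduling}
Sort the intervals by their right endpoints, and let $\lambda(i)$ be the last interval that ends before interval $i$ starts, or $0$ if there is none. The states are $0,\ldots,n$, with root $n$. State $0$ has a rule with empty body. State $i\ge1$ has a rule with body $i-1$, and a rule with body $\lambda(i)$ and label $\{i\}$. The choice $\lambda(i)=i-1$ generates all subsets of $[n]$.

\subsection*{Laminar Matroids}
Take a binary tree whose leaves are the items, such that each set of the laminar family is the set of leaves below some node. The states are the pairs $(x,c)$ of a node $x$ and a count $0\le c\le n$ that respects the capacity at $x$, if there is one. At an inner node, the rules split $c$ between the two children. At a leaf $i$, the states $(i,0)$ and $(i,1)$ have rules with empty body, the second with label $\{i\}$. A new root chooses the count at the top node. Selection from disjoint groups is a special case.

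\subsection*{Stable Sets}
Take a nice tree decomposition with empty bags at the root and the leaves. The states are the pairs $(x,I)$ of a node $x$ and a stable subset $I$ of its bag. A leaf has a rule with empty body, and a join node passes $I$ to both children. A node that introduces $i$ passes $I\setminus\{i\}$ to its child. A node that forgets $i$ passes either $I$, or $I\cup\{i\}$ with label $\{i\}$ if this set is stable. The program has polynomial size if the bags have bounded size or are cliques.

\end{document}
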